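# Accurate Differentially Private XOR Noise for a Given Binary Query: Independent Coins Suffice up to a Near-Quadratic Loss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The XOR mechanism releases a binary matrix after adding correlated, data-independent noise modulo 2. We study how much any such noise can gain from the structure of a given query. We define a combinatorial parameter $\sigma_f$ of the query $f$, its dictionary sensitivity, which never exceeds the Hamming sensitivity. Suppose that each entry may be wrong with probability at most $1/4$. Then the pure privacy budget $\sigma_f\ln 4$ suffices, using noise that is a linear image of independent coins. Our main result is that every $(\epsilon,\delta)$-private XOR noise with this accuracy and $\delta\le 0.01$ needs $\epsilon=\Omega(\sqrt{\sigma_f/\ln(\sigma_f+2)})$. The bound holds for every query and every correlation structure, with no dependence on the size of the matrix. Hence, at this accuracy, arbitrary noise with budget $\epsilon$ can be replaced by independent coins with pure budget $O(\epsilon^2\ln(\epsilon+2))$. For queries that are linear over $\mathbb F_2$, the same holds for all mechanisms. We also give an $N\times N$ query for which coins need budget at most $\ln 8$, while purely private matrix-valued Bernoulli noise needs at least $N/8$. The replacement theorem is existential, and whether its square is necessary remains open.

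## 1 INTRODUCTION

Many sensitive objects, including social graphs and tables of yes-or-no attributes, are binary matrices. A curator who publishes one under differential privacy [5] often wants the output to be binary too. Randomized response [17] achieves this by flipping entries independently. The XOR mechanism of Ji et al. [11] allows correlated flips, so that the noise can reflect the structure of the query result. It draws the flips from a distribution with pairwise interactions. The distribution is calibrated to the Hamming sensitivity $s_f$, the largest number of entries that one record can change.

This leaves open how far the mechanism can be improved for a particular query. If a record always changes a whole row, for example, one coin that flips the row can hide it, however long the row is. One can therefore choose a dictionary of patterns and flip each pattern with its own coin. We ask whether any other form of correlation can do substantially better.

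There are two difficulties. First, an arbitrary noise distribution has no parameters from which to read off patterns, and the useful patterns need not be changes that any single record causes. Second, the usual packing and counting argument loses a factor that grows with the size of the matrix. We address both by giving every binary vector a *rank*, which measures how well an adaptive test can detect that vector on top of the noise. Privacy bounds the rank of each change caused by a record. Every such change splits into indecomposable pieces without increasing the total rank. The main step shows that only boundedly many indecomposable pieces of a given rank can contain any one entry.

Our contributions are as follows. Throughout, $\delta\le 0.01$.

- We define the dictionary sensitivity $\sigma_f\le s_f$. When each entry may be wrong with probability at most $1/4$, the optimal budget of XOR noise lies between $\Omega(\sqrt{\sigma_f/\ln(\sigma_f+2)})$ and $\sigma_f\ln 4$.
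- We show that any $(\epsilon,\delta)$-private XOR noise can be replaced by a linear image of independent coins with pure budget $O(\epsilon^2\ln(\epsilon+2))$. No entry with error at most $1/4$ becomes less accurate, and the expected number of wrong entries at most doubles.
- For parity queries, we extend both statements to mechanisms whose noise depends on the data.
- We give a graph query on which dictionary noise improves on the pure budget of every equally accurate matrix-valued Bernoulli noise by a factor $\Omega(N)$.

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 presents the mechanism and the lower bound. Section 5 extracts a dictionary from arbitrary noise. Section 6 treats parity queries, Section 7 gives the graph example, and Section 8 concludes. The appendices prove the three main lemmas.

## 2 RELATED WORK

We first discuss private mechanisms, and then the structure theorems closest to our proof.

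**Mechanisms with Modular Noise.** Ji et al. [11] choose the parameters of their noise heuristically, and PROVGEN [12] adapts the noise generation to genomic data. Kadam et al. [13] compute optimal modular noise on a finite answer set by mixed-integer linear programming. For binary matrices that set is exponentially large. Chakrabarti et al. [4] find no gain from a class of Markov-chain XOR noises under Bayesian differential privacy. In contrast, we bound all XOR noises by one parameter of the query. We work directly from the definition of privacy and do not use the eigenvalue condition of [11].

**Optimal Mechanisms for Real Linear Queries.** The matrix mechanism [14] passes independent noise through a linear map, and dictionary noise is its analogue over $\mathbb F_2$. Near-optimal mechanisms for a given real workload are known through convex geometry, discrepancy and factorization norms [3, 7, 10, 16]. These results concern real-valued error and do not account for cancellation modulo 2. Our reduction in Section 6 is the finite-group version of the usual reduction to data-independent noise [3]. Packing, as in [10], yields a comparison with dictionary noise that loses a logarithm of the matrix size (Remark 2).

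**Structure of Boolean Matrices.** A Boolean matrix is blocky if its ones form rectangles with disjoint rows and disjoint columns. Hambardzumyan, Hatami and Hatami [9] conjectured that a Boolean matrix of bounded $\gamma_2$ factorization norm is a signed sum of boundedly many blocky matrices. Goh and Hatami [8] proved this up to polylogarithmic factors, and Beke et al. [1] removed the dependence on the dimension. This is the closest work to ours. For pure privacy it implies some dimension-free bound, but one that is at least exponential in $\epsilon$ (Remark 2).

We borrow from [8] the plan of finding a nearly constant family of columns and subtracting its center. Our Lemma 4 adapts the Littlestone-tree argument [15] of [8, Proposition 2.1]. Their measure of progress is a Hilbert-space norm, which we replace by the running time of adaptive tests. Comparing a test with independently sampled controls is in the spirit of sequential Monte Carlo testing [2].

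## 3 PRELIMINARIES

We identify $N\times P$ binary matrices with vectors in $\{0,1\}^n$, where $n=NP$. All implied constants are absolute. Table 1 collects the notation.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\Delta_f$ | nonzero changes of $f$ between neighboring datasets |
| $s_f$, $\sigma_f$ | Hamming sensitivity, dictionary sensitivity |
| $B$, $\beta_i$ | the noise, and $\Pr[B_i=1]$ |
| $\nu(g)$ | weight of the pattern $g$ in a dictionary |
| $\rho(b)$ | rank of the vector $b$ |

### 3.1 Differential Privacy

**Definition 1** ([5]). A mechanism $\mathbb M$ is $(\epsilon,\delta)$-private if $\Pr[\mathbb M(D)\in E]\le e^\epsilon\Pr[\mathbb M(D')\in E]+\delta$ for all neighboring $D,D'$ and all events $E$. It has *pure budget* $\epsilon$ if this holds with $\delta=0$.

For a query $f$ with values in $\{0,1\}^n$, let
$$\Delta_f=\{f(D)\oplus f(D'): D,D'\text{ neighboring}\}\setminus\{0\}.$$
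We assume that $\Delta_f$ is nonempty. The sensitivity $s_f$ of [11] is the largest Hamming weight in $\Delta_f$.

**Definition 2.** An *XOR noise* is any random vector $B\in\{0,1\}^n$ drawn independently of the data. The mechanism outputs $f(D)\oplus B$. Its *entry error* is $\max_i\beta_i$, where $\beta_i=\Pr[B_i=1]$.

This mechanism is $(\epsilon,\delta)$-private exactly when
$$\Pr[B\oplus a\in E]\le e^\epsilon\Pr[B\in E]+\delta\qquad\text{for all }a\in\Delta_f\text{ and all }E.\tag{1}$$
We then say that $B$ is $(\epsilon,\delta)$-private for $f$. The expected square query error rate of [11] equals $\sum_i\beta_i/\|f(D)\|_F^2$.

### 3.2 Background on Probability

The next lemma is Doob's maximal inequality for the backwards martingale of sample means [6].

**Lemma 1.** If $X_1,X_2,\dots$ are i.i.d., nonnegative and integrable, and $\theta>0$, then
$$\Pr[\exists u\ge1: X_1+\dots+X_u>\theta u]\le \mathbb E X_1/\theta .$$

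## 4 THE DICTIONARY MECHANISM

We now define the mechanism, analyze it, and compare it with arbitrary XOR noise.

**Definition 3.** A *dictionary* is a function $\nu:\{0,1\}^n\setminus\{0\}\to[0,1]$ such that
$$\sum_{g:\,g_i=1}\nu(g)\le 1\qquad\text{for every entry } i .$$
Vectors of positive weight are its *patterns*. A set $S$ of patterns *represents* $a$ if $\bigoplus_{g\in S}g=a$. The *dictionary sensitivity* of $f$ is
$$\sigma_f=\min_\nu\ \max_{a\in\Delta_f}\ \min_{S\text{ represents }a}\ \sum_{g\in S}\Big(1+\ln\frac1{\nu(g)}\Big).$$

An empty minimum is infinite, and the outer minimum is attained by compactness. Giving weight 1 to each unit vector shows that $1\le\sigma_f\le s_f$. Uniform weights on $\Delta_f$ show that $\sigma_f\le1+\ln|\Delta_f|$.

**Definition 4.** A noise is *linear* if it has the form $\bigoplus_g\xi_g\,g$ with independent bits $\xi_g$. The *dictionary noise* with parameters $(\nu,\beta)$ is the linear noise with $\Pr[\xi_g=1]=\beta\nu(g)$.

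Given the dictionary, this noise is sampled exactly by tossing its coins.

### 4.1 Privacy and Utility Guarantee

**Theorem 1.** Let $0<\beta\le1/4$, and suppose that each $a\in\Delta_f$ is represented by a set $S_a$ of patterns of $\nu$. The dictionary noise has entry error at most $\beta$ and pure budget
$$\max_{a\in\Delta_f}\ \sum_{g\in S_a}\ln\frac1{\beta\nu(g)} .\tag{2}$$
In particular, pure budget $\sigma_f\ln(1/\beta)$ suffices for entry error $\beta$.

*Proof.* Entry $i$ is wrong only if some coin with $g_i=1$ equals 1. A union bound gives the error. Toggling the coins in $S_a$ is a bijection on coin outcomes. It adds $a$ to the noise and changes the probability of each outcome by a factor of at most $\prod_{g\in S_a}(\beta\nu(g))^{-1}$. This gives (1) with $\delta=0$. The last claim follows from $\ln(1/\beta)\ge1$. □

### 4.2 A Lower Bound for Every XOR Noise

Our main theorem says that accurate private noise exists only if a good dictionary does.

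**Theorem 2.** Suppose that some XOR noise is $(\epsilon,\delta)$-private for $f$ and has entry error at most $\beta$, where $\delta\le0.01$ and $0<\beta\le1/4$. Put $k=\epsilon/\ln(1/\beta)$. Then there is a dictionary $\nu$ in which every $a\in\Delta_f$ has a representation $S_a$ with
$$|S_a|\le42k,\qquad \sum_{g\in S_a}\ln\frac1{\nu(g)}=O\Big(k^2\ln\frac{k+2}{\beta}\Big).$$

The proof is in Section 5. For its consequences we need one observation. Suppose that $a\in\Delta_f$, $a_i=1$ and $\beta_i\le1/4$. Applying (1) to $E=\{y:y_i=1\}$ gives $1-\beta_i\le e^\epsilon\beta_i+0.01$. Hence
$$\beta_i\ge0.74\,e^{-\epsilon}\qquad\text{and}\qquad\epsilon>1.\tag{3}$$

**Corollary 1.** Let $\epsilon_\delta(f)$ be the least $\epsilon$ for which some XOR noise with entry error at most $1/4$ is $(\epsilon,\delta)$-private for $f$. There is an absolute constant $c>0$ such that, for every $f$,
$$c\sqrt{\frac{\sigma_f}{\ln(\sigma_f+2)}}\ \le\ \epsilon_{0.01}(f)\ \le\ \epsilon_0(f)\ \le\ \sigma_f\ln4 .$$

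*Proof.* The middle inequality is immediate, and the last is Theorem 1. Let $\epsilon=\epsilon_{0.01}(f)$. Theorem 2 and (3) give $\sigma_f=O(\epsilon^2\ln(\epsilon+2))$. If $\epsilon\le\sigma_f$, this implies the first inequality. If $\epsilon>\sigma_f$, that inequality is trivial. □

The next theorem makes no assumption on the accuracy of the given noise.

**Theorem 3.** Let $B$ be any XOR noise that is $(\epsilon,\delta)$-private for $f$, with $\delta\le0.01$. There is a linear noise $B'$ with pure budget $O(\epsilon^2\ln(\epsilon+2))$ for $f$ such that
$$\Pr[B'_i=1]\le\beta_i\ \text{ if }\beta_i\le1/4,\qquad \Pr[B'_i=1]\le1/2\ \text{ otherwise}.$$
In particular, its expected square query error rate is at most twice that of $B$.

*Proof.* Add no noise to entries on which every $a\in\Delta_f$ vanishes. Among the others, give each entry with $\beta_i>1/4$ its own fair coin. Neither kind of entry uses any budget.

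Let $J$ be the set of remaining entries. If $J$ is empty we are done. Otherwise, apply Theorem 2 with $\beta=1/4$ to the restrictions of $f$ and $B$ to $J$. On $J$, use the resulting dictionary with error parameter $\beta'=\min_{i\in J}\beta_i$. By (3), $\ln(1/\beta')=O(\epsilon)$. The budget (2) is therefore at most
$$42\,\epsilon\ln(1/\beta')+O(\epsilon^2\ln(\epsilon+2))=O(\epsilon^2\ln(\epsilon+2)).\qquad\square$$

**Remark 1.** These results concern entries that are released with a constant advantage over guessing. By (3), they have no content for $\epsilon\le1$. They also give no efficient way to find the dictionary. Its size is controlled, however. The weights sum to at most $n$, so at $\beta=1/4$ at most $n\exp(O(\epsilon^2\ln(\epsilon+2)))$ patterns occur in the sets $S_a$.

**Remark 2.** For pure privacy and entry error $1/4$, existing tools give two weaker comparisons.

First, packing bounds the VC dimension of $\Delta_f$ by $O(\epsilon)$. The Sauer–Shelah lemma and uniform weights then give $\sigma_f=O(\epsilon\ln(n+1))$. For fixed $\epsilon$, this is unbounded in $n$.

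Second, if $\mu$ is the law of $B$, then for $a\in\Delta_f$,
$$(-1)^{a_i}=\mathbb E\Big[\frac{(-1)^{B_i}}{1-2\beta_i}\cdot\frac{\mu(B\oplus a)}{\mu(B)}\Big].$$
So the matrix with columns $\Delta_f$ has $\gamma_2$ norm $O(e^\epsilon)$. By [1] it is a signed sum of $t$ blocky matrices, with $t$ bounded in terms of $\epsilon$, which gives $\sigma_f\le t(1+\ln t)$. This route cannot give a polynomial bound, because $t\ge\gamma_2$. Indeed, the inner-product matrix of $\mathbb F_2^d$ has $\gamma_2=\Omega(2^{d/2})$, while uniform weights achieve budget $O(d)$.

## 5 GENERATION OF A DICTIONARY FROM ARBITRARY NOISE

We first define the rank and show that privacy bounds it. We then count the indecomposable vectors and use them as patterns.

Fix an integer $R\ge18$ and put $L=R^4$. Let $Z\in\{0,1\}^n$ be any random vector with
$$\Pr[Z_i=1]\le1/L\qquad\text{for all }i.\tag{4}$$

### 5.1 Probes and Ranks

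A *probe* is a randomized procedure with an input $y\in\{0,1\}^n$. In each step it reads one entry of $y$ or idles, and then decides whether to halt. Its choices may be adaptive. Computation and coin tosses are free, and its coins are independent of the input. Let $T(y)\ge1$ be its number of steps.

A probe signals detection by running for a long time. The running time thus measures the evidence found, and it also bounds the number of entries on which that evidence depends.

**Definition 5.** Let $h\ge1$ be an integer. A probe has *order $h$ for $b$* if

- (P1) $T(y)\le L^h$ always;
- (P2) $\mathbb E\,T(Z)\le R^{3h-2}$;
- (P3) $\Pr[T(Z\oplus b)<L^h]\le(3h-2)/R$.

For $b\ne0$, the *rank* $\rho(b)$ is the supremum of those $h$ for which $b$ has probes of all orders $1,\dots,h$. It may be infinite.

Every nonzero $b$ has rank at least 1. To see this, pick $i$ with $b_i=1$, read $y_i$, halt if it is 0, and otherwise idle until step $L$. By (4), the expected time on $Z$ is at most 2, and the probability in (P3) is at most $1/L$. Note also that a vector of finite rank $t$ has no probe of order $t+1$.

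**Lemma 2.** Under the hypotheses of Theorem 2, one can choose $R$ and $Z$ satisfying (4) so that $\ln R=O(\ln((k+2)/\beta))$ and $\rho(a)<42k$ for all $a\in\Delta_f$.

*Proof.* We take $Z$ to be the entrywise majority of independent copies of the noise. A probe of high order would then violate privacy. See Appendix A for the details. □

### 5.2 Two Lemmas on Probes

The first lemma is the main step. It says that orders add when a common vector $g$ is combined with one of many vectors that rarely overlap.

**Lemma 3.** Let $h=h_0+h_1$ with $h_0,h_1\ge1$. Suppose that $g$ has a probe of order $h_0$, and that every member of a nonempty set $\mathcal P$ has a probe of order $h_1$. Suppose also that, for each $i$, at most a $2L^{-h}$ fraction of the $p\in\mathcal P$ have $p_i=1$. Then $g\oplus p$ has a probe of order $h$ for some $p\in\mathcal P$.

*Proof.* We would like to multiply the running times of the two probes. Under $Z$, however, they may be strongly correlated. We therefore run the probe for $p$ alongside probes for random members of $\mathcal P$, and stop it if those also run for long. Averaged over $p$, the stopped time is small on *every* input, which removes the need for independence. Appendix B gives the full proof. □

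The second lemma finds such configurations in any large family that lacks probes of a given order.

**Lemma 4.** Let $h\ge2$, and let $\mathcal F$ be a set of at least $L^{4h^2}$ vectors, none of which has a probe of order $h$. Then there are a subset $\mathcal G\subseteq\mathcal F$ with $|\mathcal G|\ge2$ and a vector $g$ such that, for each $i$, at most an $L^{-h}$ fraction of the $b\in\mathcal G$ have $b_i\ne g_i$.

*Proof.* Otherwise $\mathcal F$ can be split repeatedly into a shallow decision tree with many leaves, and one leaf supplies a probe. See Appendix C. □

### 5.3 Atoms

Call a nonzero vector $b$ of finite rank an *atom* if there are no nonzero $g,p$ with
$$b=g\oplus p\qquad\text{and}\qquad\rho(g)+\rho(p)\le\rho(b).$$

**Proposition 1.** For every entry $i$ and every $t\ge1$, fewer than $L^{16t^2}$ atoms $b$ of rank $t$ have $b_i=1$.

*Proof.* Suppose not. Let $\mathcal F$ be the set of these atoms, and put $h=t+1$. No member of $\mathcal F$ has a probe of order $h$, and $16t^2\ge4h^2$. So Lemma 4 provides $\mathcal G$ and $g$. Every member of $\mathcal G$ has $b_i=1$, so $g_i=1$ and $g\ne0$.

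Let $\mathcal P=\{b\oplus g: b\in\mathcal G,\ b\ne g\}$. Its members are nonzero, and $|\mathcal P|\ge|\mathcal G|/2$. Hence any given entry equals 1 in at most a $2L^{-h}$ fraction of $\mathcal P$.

For each $p\in\mathcal P$, the vector $g\oplus p$ is an atom of rank $t$, so $\rho(g)+\rho(p)\ge h$. Put $h_0=\min(\rho(g),t)$ and $h_1=h-h_0$. Both are at least 1, and $g$ has a probe of order $h_0$. If $h_0=\rho(g)$, then $\rho(p)\ge h_1$ by the last inequality. Otherwise $h_1=1\le\rho(p)$. In both cases every $p\in\mathcal P$ has a probe of order $h_1$.

Lemma 3 now gives some member of $\mathcal F$ a probe of order $h$, a contradiction. □

*Proof of Theorem 2.* Take $R$ and $Z$ from Lemma 2. Set $\nu(g)=L^{-17\rho(g)^2}$ if $g$ is an atom, and $\nu(g)=0$ otherwise. By Proposition 1,
$$\sum_{g:\,g_i=1}\nu(g)\le\sum_{t\ge1}L^{-t^2}\le1,$$
so $\nu$ is a dictionary.

Every nonzero $b$ of finite rank is an XOR of atoms whose ranks sum to at most $\rho(b)$. This follows by induction on the rank: a vector that is not an atom splits into two nonzero parts of total rank at most $\rho(b)$, and each part has smaller rank. Repeated atoms cancel in pairs.

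Thus every $a\in\Delta_f$ has a representation $S_a$ with $\sum_{g\in S_a}\rho(g)<42k$. It follows that $|S_a|\le42k$ and
$$\sum_{g\in S_a}\ln\frac1{\nu(g)}=68\ln R\sum_{g\in S_a}\rho(g)^2\le68\,(42k)^2\ln R=O\Big(k^2\ln\frac{k+2}\beta\Big).\qquad\square$$

## 6 APPLYING THE LOWER BOUND TO PARITY QUERIES

A *parity query* is a map $f(x)=Ax$ over $\mathbb F_2$, where $x$ ranges over $\{0,1\}^m$ and neighbors differ in one bit. Under edge privacy, examples include the adjacency matrix of a graph and the parities of any collection of degrees or cuts. For these queries the lower bound covers every mechanism.

**Theorem 4.** Let $f$ be a parity query. Let $\mathbb M$ be any $(\epsilon,\delta)$-private mechanism with outputs in $\{0,1\}^n$, where $\delta\le0.01$. Put $\beta_i=\Pr[\mathbb M(X)_i\ne f(X)_i]$ for uniformly random $X$. Then the conclusion of Theorem 3 on the budget and the entry errors holds with these $\beta_i$. Moreover, if all $\beta_i\le1/4$, then $\epsilon\ge c\sqrt{\sigma_f/\ln(\sigma_f+2)}$.

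*Proof.* Define $B=\mathbb M(X)\oplus AX$, so that $\Pr[B_i=1]=\beta_i$. Each $a\in\Delta_f$ equals $Ae_j$ for some unit vector $e_j$. Since $X\oplus e_j$ is uniform, the vector
$$B\oplus a=\mathbb M(X)\oplus A(X\oplus e_j)$$
has the same law as $\mathbb M(X\oplus e_j)\oplus AX$. Conditioning on $X$ and applying the privacy of $\mathbb M$ gives (1). Now apply Theorem 3 and Corollary 1 to $B$. □

## 7 CASE STUDY: A DISAGREEMENT GRAPH

We now show that the improvement over the noise family of [11] can be large. Two groups of $N\ge2$ people hold private votes $u,v\in\{0,1\}^N$, and neighboring datasets differ in one vote. The query is the bipartite graph of disagreements,
$$f(u,v)_{ij}=u_i\oplus v_j .$$
A vote flips one row or one column, so $s_f=N$.

The matrix-valued Bernoulli distribution of [11] has full support, and its log-probability is a polynomial of degree at most two in the entries. We use only these two facts.

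**Proposition 2.** For this query, $\sigma_f\le1+\ln2$, and dictionary noise attains entry error at most $1/4$ with pure budget $\ln8$. Every matrix-valued Bernoulli noise that flips at most $N^2/4$ entries in expectation needs pure budget at least $N/8$.

*Proof.* Give weight $1/2$ to each row and each column, and apply Theorem 1. This proves the first sentence.

For the second, let $\mu$ be such a noise with pure budget $\epsilon$. Write $H=\ln\mu$ as a multilinear polynomial in the variables $(-1)^{z_{ij}}$. Fix $z$, and flip each row and each column independently with probability $1/2$.

For each nonconstant monomial of degree at most two, some row or column contains exactly one of its variables. That monomial therefore averages to zero. So the average of $H$ over these flips is its constant term. This term is also the mean of $H$ over all matrices, and by Jensen's inequality it is at most $-N^2\ln2$.

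Each flip changes $H$ by at most $\epsilon$, and the expected number of flips is $N$. Hence $H(z)\le-N^2\ln2+N\epsilon$ for all $z$. The entropy of $\mu$ is therefore at least $N^2\ln2-N\epsilon$.

By subadditivity and concavity, this entropy is at most $N^2(\frac14\ln4+\frac34\ln\frac43)<0.563N^2$. Thus $\epsilon>0.13N>N/8$. □

## 8 CONCLUSIONS

We have bounded the best possible XOR noise for each binary query. At entry error $1/4$ and $\delta\le0.01$, its budget lies between $\Omega(\sqrt{\sigma_f/\ln(\sigma_f+2)})$ and $\sigma_f\ln4$. Replacing Hamming sensitivity by dictionary sensitivity can save an unbounded factor. Beyond that, arbitrary correlations and approximate privacy together can at most reduce the budget to about its square root. For parity queries, data-dependent mechanisms obey the same limit. We do not know whether the optimal budget is always $\Theta(\sigma_f)$, or whether a near-optimal dictionary can be found efficiently.

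## A PROOF OF LEMMA 2

By (3), $k>0$. Put
$$h=\lceil42k\rceil,\qquad R=\lceil9h^2/\beta\rceil .$$
Then $R\ge36h^2\ge18$ and $\ln R=O(\ln((k+2)/\beta))$. Let $r$ be the least odd integer that is at least $40\ln R/\ln(1/\beta)$. Since $R\ge1/\beta$, we have $r\le42\ln R/\ln(1/\beta)$. Let $Z$ be the entrywise majority of $r$ independent copies of the given noise $B$.

**Accuracy.** The function $4\beta^{4/5}(1-\beta)$ increases on $(0,1/4]$ and is less than 1 at $1/4$. Thus $4\beta(1-\beta)\le\beta^{1/5}$. Bounding each term of the binomial tail gives
$$\Pr[Z_i=1]\le2^r\big(\beta_i(1-\beta_i)\big)^{r/2}\le\big(4\beta(1-\beta)\big)^{r/2}\le\beta^{r/10}\le R^{-4}.$$
This is (4).

**Privacy.** Fix $a\in\Delta_f$, and let $\mu$ and $\mu_a$ be the laws of $B$ and $B\oplus a$. Let $\lambda=\min(\mu_a,e^\epsilon\mu)$ pointwise. Applying (1) to the set where $\mu_a>e^\epsilon\mu$ shows that $\lambda$ has mass at least $0.99$.

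Therefore $\mu_a^{\otimes r}$ is the sum of $\lambda^{\otimes r}\le e^{r\epsilon}\mu^{\otimes r}$ and a nonnegative measure of mass at most $1-0.99^r$. Since $r$ is odd, adding $a$ to every copy adds $a$ to the majority. So every function $\varphi:\{0,1\}^n\to[0,1]$ satisfies
$$\mathbb E\varphi(Z\oplus a)\le e^{r\epsilon}\,\mathbb E\varphi(Z)+1-0.99^r\le R^h\,\mathbb E\varphi(Z)+1-R^{-1/3}.\tag{5}$$
The last step uses $r\epsilon\le42k\ln R$ and $42\ln(1/0.99)/\ln4<1/3$.

**Rank.** Suppose that $a$ has a probe of order $h$, and let $\varphi(y)=\Pr[T(y)=L^h]$. By (P2) and Markov's inequality, $\mathbb E\varphi(Z)\le R^{3h-2}/R^{4h}=R^{-h-2}$. Then (P3) and (5) give
$$1-\frac{3h-2}{R}\le R^{-2}+1-R^{-1/3}.$$
Hence $R^{2/3}<3h$. This contradicts $R^{2/3}\ge R^{1/2}\ge6h$. So $\rho(a)\le h-1<42k$. □

## B PROOF OF LEMMA 3

Fix a probe of order $h_0$ for $g$, and one of order $h_1$ for each member of $\mathcal P$. Put $\theta=R^{3h_1-1}$. For each $p\in\mathcal P$, Algorithm 1 defines a new probe. Every probe that it calls uses fresh coins.

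**Algorithm 1: Combined probe for $g\oplus p$ on input $y$.**

1. Run the probe for $g$ on $y$. Let $T_0$ be its number of steps.
2. Start two processes on the input $y\oplus g$. The *candidate* is the probe for $p$. The *control stream* draws $p_1,p_2,\dots$ independently and uniformly from $\mathcal P$, and runs their probes one after another.
3. In each round, execute one step of each process. For each integer $u\ge1$, an *alarm* sounds at the end of round $\theta u$ if fewer than $u$ controls have halted. Stop after the first round in which the candidate halts or an alarm sounds. Let $W$ be the number of rounds.
4. Idle until the total number of steps is $T=\max(T_0+2W,\ T_0W)$.

We show that (P1) always holds, and that each of (P2) and (P3) fails for at most one third of the $p\in\mathcal P$. This proves the lemma.

**Condition (P1).** We have $T_0\le L^{h_0}$ and $W\le L^{h_1}$. So $T_0W\le L^h$ and $T_0+2W\le3L^{h-1}\le L^h$.

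**Condition (P2).** Fix any input $y$, and let $p$ be uniform in $\mathcal P$. Let $X_0$ be the time the candidate would take if run to completion. Let $X_1,X_2,\dots$ be the corresponding times of the controls. The variables $X_0,X_1,\dots$ are i.i.d. Put
$$U=\min\{u\ge1:X_1+\dots+X_u>\theta u\},$$
which may be infinite. Then $W=\min(X_0,\theta U)$, and $X_0$ is independent of $U$.

For $u\ge1$, the event $U\ge u$ is independent of $X_u$. Together with $X_u>\theta u$, it forces $U=u$. Therefore
$$\Pr[W>\theta u]=\Pr[X_0>\theta u]\Pr[U>u]\le\Pr[X_u>\theta u]\Pr[U\ge u]\le\Pr[U=u].$$
Summing over $u$ gives
$$\mathbb EW\le\theta\sum_{u\ge0}\Pr[W>\theta u]\le2\theta\qquad\text{for every input }y.\tag{6}$$

Given $y$, the variables $T_0$ and $W$ are independent. Also $T\le3T_0W$, since both are at least 1. Now take $y=Z$, with $p$ uniform and independent of $Z$. By (6) and (P2) for $g$,
$$\mathbb ET\le6\theta R^{3h_0-2}=6R^{3h-3}\le\tfrac13R^{3h-2},$$
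where we used $R\ge18$. By Markov's inequality, at most one third of the $p$ violate (P2).

**Condition (P3).** Now the input is $y=Z\oplus g\oplus p$, so the two processes run on $Z\oplus p$.

Consider a reference experiment with the same $Z$ and the same coins. It runs the probe for $g$ on $Z\oplus g$, and it runs the control stream forever on $Z$. Let $I$ be the set of entries read by that probe or during the first $L^{h_1}$ steps of that stream. The set $I$ does not depend on $p$, and $|I|\le2L^{h-1}$.

Say that $p$ *meets* $I$ if $p_i=1$ for some $i\in I$. For uniform $p$, the hypothesis on $\mathcal P$ gives
$$\Pr[p\text{ meets }I]\le2L^{h-1}\cdot2L^{-h}=\frac4L\le\frac1{3R}.$$
So for at least two thirds of the $p$, the probability that $p$ meets $I$ is at most $1/R$. Fix such a $p$, and consider four events.

1. The vector $p$ meets $I$. This has probability at most $1/R$.
2. The reference probe for $g$ halts before step $L^{h_0}$. By (P3) for $g$, this has probability at most $(3h_0-2)/R$.
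3. The candidate, run to completion on $Z\oplus p$, halts before step $L^{h_1}$. By (P3) for $p$, this has probability at most $(3h_1-2)/R$.
4. The reference control stream ever sounds an alarm. Given $Z$, its running times are i.i.d. Apply Lemma 1 conditionally, average over $Z$, and use (P2) for the members of $\mathcal P$. The probability is at most $R^{3h_1-2}/\theta=1/R$.

These bounds sum to $(3h-2)/R$. Suppose that none of the events occurs. Since $p$ vanishes on $I$, the actual probe for $g$ and the first $L^{h_1}$ control steps coincide with their reference versions. Hence $T_0=L^{h_0}$, no alarm sounds, and $W=L^{h_1}$. So $T=L^h$, which proves (P3) for this $p$. □

## C PROOF OF LEMMA 4

Suppose that the conclusion fails. Then every $\mathcal G\subseteq\mathcal F$ with $|\mathcal G|\ge2$ has an entry whose less frequent value is taken by a fraction $q$ of $\mathcal G$, with $L^{-h}<q\le1/2$. Otherwise the entrywise majority of $\mathcal G$ would serve as $g$.

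**The tree.** We build a binary tree whose nodes carry a subset of $\mathcal F$ and a weight. The root is $(\mathcal F,1)$. A node $(\mathcal G,w)$ is a leaf if $w\le L^{-h}$. Otherwise, split $\mathcal G$ by an entry as above, and put $q'=\max(q,1/R)$. The part of fraction $q$ gets weight $wq'$, and the other part gets weight $w(1-q')$.

To see that the split is always possible, we check that every node satisfies
$$|\mathcal G|\ge|\mathcal F|\,w^{4h}.\tag{7}$$
This holds at the root. If $q\ge1/R$, then $q=q'\ge(q')^{4h}$. If $q<1/R$, then $q>R^{-4h}=(q')^{4h}$. In both cases $1-q\ge1-q'\ge(1-q')^{4h}$. So (7) passes to both children. By (7), every node is nonempty, and a node with $w>L^{-h}$ has more than one member.

Each split multiplies the weight by at most $1-1/R$. The depth $d$ of the tree therefore satisfies
$$d\le\lceil4hR\ln R\rceil\le hR^2,$$
using $R\ge18$. The leaf weights sum to 1, so there are at least $L^h$ leaves.

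**The probe.** Regard the tree as a decision tree on $\{0,1\}^n$. Some leaf $\ell$ is reached by $Z$ with probability at most $L^{-h}$. Choose a member $b$ of the set carried by $\ell$. Let the probe follow the tree on its input. If it reaches $\ell$, it idles until step $L^h$. At any other leaf it halts.

Condition (P1) holds because $d\le L^h$. Condition (P2) holds because, for $h\ge2$,
$$\mathbb E\,T(Z)\le d+1\le hR^2+1\le R^{3h-2}.$$
Finally, $Z\oplus b$ reaches $\ell$ whenever $Z$ vanishes on the entries along the path to $\ell$. By (4), this fails with probability at most $d/L\le h/R^2\le(3h-2)/R$, which is (P3). So $b\in\mathcal F$ has a probe of order $h$, a contradiction. □
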